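# Factor analysis below the noise edge: one principal component reveals all the factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vintage factor analysis extracts principal components and then rotates them. The factors are assumed independent and leptokurtic, but only the rotation uses this. We ask whether the same assumption can recover factors that the extraction misses.

With $n$ samples in dimension $p$ and noise level $\epsilon$, the sample covariance loses any direction of the loading matrix whose squared singular value is well below $\epsilon^2\sqrt{p/n}$. We show that, for a fixed number of factors and almost every rotation, only the *largest* singular value has to clear this edge. Once it does, all the factors can be counted down to $\epsilon^2\sqrt p/n$, which is smaller by a factor of $\sqrt n$. Their span can be estimated down to $\epsilon^2p/n$. Neither order would improve if the factors were observed, and the procedure needs neither the factor laws nor the noise covariance. For i.i.d. symmetric factors we characterize the exceptional leading directions. For one weak factor beside strong ones, we find the exact power envelope and the exact optimal estimation error.

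## 1 Introduction

Consider $n$ independent observations $\mathbf X=(X_1,\dots,X_n)$ from the factor model

$$X=\Lambda Z+E. \tag{1.1}$$

Here $\Lambda\in\mathbb R^{p\times r}$ is the loading matrix, $Z$ has independent leptokurtic entries, and $E$ is independent Gaussian noise of level $\epsilon$. Vintage factor analysis keeps the leading principal components of $\mathbf X$ and rotates them by varimax (Rohe and Zeng, 2023). Bing, He, Jin and Zhang (2023) give a computable version of this method. For small or isotropic noise it attains the minimax rate $\sqrt{r^2/n}+\sqrt{\epsilon^2pr/n}$ up to a logarithm, provided all singular values $\sigma_1\ge\dots\ge\sigma_r$ of $\Lambda$ are of order one.

In applications the singular values usually decay. Under isotropic noise, a direction with

$$\sigma_j^2<\epsilon^2\sqrt{p/n} \tag{1.2}$$

does not stand out in the scree plot. We call the right side of (1.2) the *noise edge*. Such a direction is lost in the first step, and no rotation can restore it. Is it also lost to every other method?

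The reason to doubt this is the reason a rotation is needed at all. Write the singular value decomposition as $\Lambda=LSA$, and let $a_1^\top,\dots,a_r^\top$ be the rows of the rotation $A$. The principal scores $a_1^\top Z,\dots,a_r^\top Z$ are uncorrelated, but they are dependent unless $A$ is special. Nonlinear functions of the first score can therefore serve as observed covariates for the others. We show that they are, up to constants, as useful as $Z$ itself.

| Task | Order of $\sigma_r^2$ needed when using $\mathbf X\mathbf X^\top$ | This paper | With $Z$ observed |
|---|---|---|---|
| Count the factors | $\epsilon^2\sqrt{p/n}$ | $\epsilon^2\sqrt p/n$ | $\epsilon^2\sqrt p/n$ |
| Estimate their span ($p\le n$) | $\epsilon^2\sqrt{p/n}$ | $\epsilon^2p/n$ | $\epsilon^2p/n$ |

### 1.1 Related literature

*Weak factors and the number of factors.* The edge (1.2) is the phase transition of Baik, Ben Arous and Péché (2005); see also Paul (2007) and Benaych-Georges and Nadakuditi (2012). A single Gaussian factor below it cannot be detected consistently (Onatski, Moreira and Hallin, 2013). Guarantees for the usual selection rules concern factors above it (Bai and Ng, 2002; Onatski, 2010; Dobriban, 2020). In rank-one models, a fixed sparse prior or non-Gaussian noise can move the threshold by a constant factor (Perry et al., 2018). We know of no earlier guarantee for counting factors an unbounded factor below the edge, with independent samples and dense loadings.

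*Dependent latent variables.* The idea that a visible spike helps to find a dependent hidden one is due to Bardone and Goldt (2024). The closest work to ours is Conde Mendes et al. (2026). They posit two uncorrelated but dependent latent variables of constant strength, one of which is whitened out of the covariance. From the replica method and the state evolution of message passing, they derive that both directions are weakly recoverable once the visible one crosses its edge. They also analyze autoencoders that exploit this.

We use the same mechanism. We show that it arises by itself under independent factors, for all $r-1$ weak directions at once. We also let the weak signals vanish, and we prove the optimal thresholds and constants.

*Cumulant methods.* Estimating linear relations from joint cumulants goes back to Geary (1942). Bonhomme and Robin (2009) use ranks of cumulant matrices to count factors in fixed dimension. Goyal, Vempala and Xiao (2014) use high-order cumulants and Marcinkiewicz's theorem in independent component analysis. Our procedure can be read as inverse regression (Li, 1991) with the first principal component as the response. The Stein correction in Section 6 resembles that of Blanchard et al. (2006), and our testing lower bounds use the second-moment method (Ingster and Suslina, 2003).

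### 1.2 Our contributions

First, we give a procedure that counts the factors and estimates their span at the orders in the table (Theorem 1). It works for almost every rotation (Proposition 1). For isotropic noise and $p\asymp n$, it works as soon as $\sigma_1^2$ exceeds the noise edge by any fixed margin (Theorem 4). If the factors share a known symmetric law, it also estimates $\Lambda$ at the rate of Bing et al., with no lower bound on $\sigma_2,\dots,\sigma_r$ (Theorem 2).

Second, we prove three lower bounds (Theorem 3). Our orders are optimal even when $Z$ is observed. Methods based on the sample covariance stop at the order of the noise edge. Every method stops there when the weak direction is a reflection symmetry of the factor law.

Third, we find exact constants for one weak factor beside strong ones (Theorem 5). Let $R^2$ be the fraction of the variance of the weak score explained by nonparametric regression on the strong scores. For both testing and estimation, $n$ samples are worth exactly $R^2n$ samples with observed factors.

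Sections 2 and 3 give the procedure and the assumptions. Section 4 gives the upper and lower bounds, Section 5 treats the first principal component, and Section 6 gives the exact constants. The proofs are in the appendix.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j(\cdot)$ for the $j$th singular value. The $j$th column of $L$ is $L_j$. The $m$th cumulant is $\kappa_m$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The constants $c,C$ may change between appearances. We write $x_n\ll y_n$ when $x_n/y_n\to0$.

## 2 Methodology

Fix $w\in\mathbb R^p$ with $\mathrm{Var}(w^\top X)>0$, and set

$$U=\frac{w^\top X}{\mathrm{sd}(w^\top X)},\qquad \beta=\frac{\Lambda^\top w}{\mathrm{sd}(w^\top X)}.$$

Thus $\beta_j$ is the correlation between $U$ and the unit-variance factor $Z_j$. For $m\ge3$, Gaussian noise does not contribute to cumulants of order $m$, so

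$$\mathrm{cum}(X,\underbrace{U,\dots,U}_{m-1})=\sum_{j=1}^r\Lambda_j\,\kappa_m(Z_j)\,\beta_j^{m-1}. \tag{2.1}$$

For $m=3,\dots,M$, these vectors are the columns of $\Lambda K(\beta)$, where

$$K(b)=\big(\kappa_m(Z_j)\,b_j^{m-1}\big)_{1\le j\le r,\ 3\le m\le M}.$$

If $K(\beta)$ has rank $r$, they span the column space of $\Lambda$. Moreover, $\Lambda K(\beta)$ is *linear* in the small singular values of $\Lambda$, whereas the covariance is quadratic in them.

**Algorithm 1.** The inputs are $M$, $t\ge1$, and a split of the sample into folds $I_0,I_1,I_2$ of sizes $n_0,n_1,n_1$.

1. Let $w$ be the leading eigenvector of $\sum_{i\in I_0}X_iX_i^\top$.
2. Put $U_i=w^\top X_i/\hat s$, where $\hat s^2$ is the average of $(w^\top X_i)^2$ over $I_1\cup I_2$.
3. On each fold $I_k$, $k=1,2$, estimate (2.1) for $m=3,\dots,M$ by Fisher's unbiased k-statistics. Collect the estimates as the columns of $\widehat C_k\in\mathbb R^{p\times(M-2)}$.
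4. Return
$$\hat r=\#\big\{j:\ \sigma_j(\widehat C_1^\top\widehat C_2)>t\epsilon^2\sqrt p/n_1\big\}$$
and $\widehat P_{\hat r}$, where $\widehat P_j$ projects onto the leading $j$ left singular vectors of $\widehat C_1$.

The k-statistics are polynomials in power sums, so Steps 2–4 cost $O(np)$ operations for fixed $M$.

**Remark 1 (Relation to varimax).** For $m=4$, (2.1) equals $\mathbb E[X(U^3-3U)]$. This is proportional to the gradient in $\mathbb R^p$ of $\kappa_4(w^\top X)$, the quantity that varimax maximizes over unit-variance scores. Vintage factor analysis uses only the projection of this gradient onto the retained components. The discarded part carries information on the missing factors.

## 3 Assumptions

**Assumption 1.** The entries of $Z$ are independent, with mean zero, variance one and $\kappa_4(Z_j)>0$. They are sub-Gaussian with constant $\gamma$.

The laws are unknown and may differ between factors.

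**Assumption 2.** The number $r\le p$ is fixed, and $\sigma_1=1$.

We impose no lower bound on the other singular values. The number of factors to be estimated is $\mathrm{rank}(\Lambda)$, which equals $r$ when $\sigma_r>0$. Unlike Bing et al., we do not treat growing $r$.

**Assumption 3.** The noise $E\sim\mathcal N_p(0,\epsilon^2\Sigma_E)$ is independent of $Z$, with $\epsilon>0$ and $\|\Sigma_E\|\le1$.

The matrix $\Sigma_E$ is unknown and unstructured. Algorithm 1 uses only the upper bound $\epsilon$.

## 4 Theoretical guarantees

### 4.1 Which directions reveal the factors

Call $b\in\mathbb R^r$ *revealing* if $K(b)$ has rank $r$ for some $M$. Nonzero multiples of a revealing vector are revealing, with the same $M$.

**Proposition 1.** *Grant Assumption 1.*

*(a) There is an $M$ such that $K(b)$ has rank $r$ for almost every unit vector $b$.*

*(b) If the factors share a symmetric law, then $b$ is revealing if and only if $|b_1|,\dots,|b_r|$ are distinct and nonzero.*

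The proof is in Appendix A.1.

### 4.2 Guarantees on the number of factors and the loadings

The next theorem holds for any $w$ computed from $I_0$.

**Theorem 1.** *Grant Assumptions 1–3. Condition on $I_0$, and suppose that $\rho:=\sigma_r(K(\beta))>0$. There is a constant $C=C(M,\gamma)$ such that, with probability at least $1-C/t-C/(n_1\rho^2)$,*

$$\#\Big\{j:\ \sigma_j^2\ge \frac{Ct}{\rho^2}\,\frac{\epsilon^2\sqrt p}{n_1}\Big\}\ \le\ \hat r\ \le\ \mathrm{rank}(\Lambda)$$

*and*

$$\|(I-\widehat P_r)\Lambda\|_F^2\le\frac{Ct}{\rho^2}\,\frac{\epsilon^2p}{n_1}.$$

The proof is in Appendix A.2. The theorem needs no relation between $p$ and $n$. The quantity $\rho$ depends only on $\beta$, $M$ and the factor laws, although it can be small when $r$ is large.

Suppose now that the factors share a known symmetric law, such as a Bernoulli–Gaussian one. Then the cumulants of the single score $U$ also determine $\beta$. With $\mathcal W=\{b:1\ge b_1\ge\dots\ge b_r\ge0\}$, define

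$$\hat\beta\in\arg\min_{b\in\mathcal W}\big\|\hat s^{-1}w^\top\widehat C_1-b^\top K(b)\big\|,\qquad \widehat\Lambda=\widehat C_1K(\hat\beta)^+,$$

where $^+$ denotes the pseudoinverse.

**Theorem 2.** *Grant Assumptions 1–3 with a known common symmetric factor law, and let $n_1\asymp n\to\infty$. Suppose that $\beta$ converges in probability, up to sign, to a vector at which $K$ has rank $r$. Then*

$$\min_P\|\widehat\Lambda-\Lambda P\|_F=O_{\mathbb P}\Big(n^{-1/2}+\epsilon\sqrt{p/n}\Big),$$

*where $P$ ranges over signed permutation matrices.*

The proof is in Appendix A.3. This is the rate of Bing et al. for fixed $r$, and it holds even when all columns of $\Lambda$ are nearly parallel.

### 4.3 Lower bounds

Let $r\ge2$, $\Sigma_E=I_p$ and $q=p-r+1$. Fix the factor laws, the rotation $A$ and $\sigma_1,\dots,\sigma_{r-1}$. Let $B$ have rows $\sigma_ja_j^\top$ for $j<r$, and consider

$$\Lambda=\begin{pmatrix}B\\ \sigma_r\,\ell a_r^\top\end{pmatrix},\qquad \ell\in\mathbb R^q,\quad\|\ell\|=1,\qquad \theta:=\sigma_r^2/\epsilon^2. \tag{4.1}$$

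Fix $\eta\in(0,1)$. We use two notions of failure.

- A test of $\sigma_r=0$ against (4.1) *fails* if, for some $\ell$, its two error probabilities sum to at least $1-\eta$.
- An estimated projection $\widehat P$ of rank at most $q/8$ *fails* if, for some $\ell$, we have $\|(I-\widehat P)\Lambda\|^2\ge\sigma_r^2/2$ with probability at least $1-\eta$.

**Theorem 3.** *Grant Assumption 1. There is $c=c(\eta,\gamma,r)>0$ such that the following hold for $n,q\ge1/c$.*

*(a) Every test fails if $\theta\le c\sqrt q/n$, and every projection fails if $\theta\le cq/n$. This remains true when $Z_1,\dots,Z_n$ are observed.*

*(b) If $\theta\le c\sqrt{q/n}$, every test and every projection computed from $\mathbf X\mathbf X^\top$ fails.*

*(c) If $\theta\le c\sqrt{q/n}$ and $(I-2a_ra_r^\top)Z$ has the same law as $Z$, every test and every projection fails.*

The proof is in Appendix B. Part (a) shows that both orders in Theorem 1 are optimal.

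**Remark 2 (The cost of extracting before rotating).** The columns of a vintage estimator lie in a subspace computed from $\mathbf X\mathbf X^\top$. By (b), its error is at least of order $\epsilon(p/n)^{1/4}$ when $\theta=c\sqrt{q/n}$. This holds for any rotation, orthogonal or oblique, and even if $q/8$ components are retained. Theorem 2 has a smaller order whenever $p\ll n$ and $\epsilon^4pn\gg1$.

**Remark 3 (The exceptional directions).** Take a common symmetric law. By Proposition 1, $a_1$ fails to be revealing exactly when it is orthogonal to some $e_j$ or $(e_i\pm e_j)/\sqrt2$. Taking that vector as $a_r$ puts us in case (c). So no weaker condition on $a_1$ suffices.

The case $A=I$ is one of these exceptions. With Gaussian factors one may assume that $\Lambda^\top\Lambda$ is diagonal without loss of generality. With independent non-Gaussian factors, that assumption changes the detection threshold by a factor of $\sqrt n$.

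## 5 Initialization

It remains to show that the first principal component makes $\beta$ close to a nonzero multiple of $a_1$. This does not require $w$ to estimate $L_1$ consistently.

**Theorem 4.** *Grant Assumptions 1–3. Let $n_0\to\infty$, and let $\sigma_2$ stay bounded away from $1$. Then $\beta=\pm\lambda a_1+o_{\mathbb P}(1)$ in each of the following cases.*

*(a) The matrix $\Sigma_E$ is arbitrary, $\epsilon\to0$ and $\epsilon^4p/n_0\to0$. Here $\lambda=1$.*

*(b) We have $\Sigma_E=I_p$, $\epsilon$ is fixed, and $p/n_0\to y\in[0,\epsilon^{-4})$. Here $\lambda^2=(1-y\epsilon^4)/(1+\epsilon^2)$.*

The proof is in Appendix A.4. Since $K$ is continuous, $\rho$ stays away from zero in probability when $K(a_1)$ has rank $r$. Theorem 2 then applies for a known common symmetric law, and Theorem 1 gives our main conclusion.

**Corollary 1.** *Fix the factor laws, a rotation $A$ with $a_1$ revealing, and a sufficiently large $M$. Grant the conditions of Theorem 4, with $n_1\asymp n$. Suppose that $n\sigma_r^2/(\epsilon^2\sqrt p)\to\infty$, and let $t\to\infty$ more slowly than this ratio. Then*

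$$\mathbb P(\hat r=r)\to1,\qquad \|(I-\widehat P_{\hat r})L\|_F=O_{\mathbb P}\Big(\frac{\epsilon}{\sigma_r}\sqrt{\frac pn}\Big).$$

The fraction $n_1/n$ may be an arbitrarily small constant, so case (b) reaches the noise edge of $\sigma_1$ itself. When $p\asymp n$, one outlying eigenvalue is therefore enough to count all factors with $\sigma_j^2\gg n^{-1/2}$.

## 6 Exact constants in the setting of isotropic noise

We now consider one weak factor beside $r-1$ strong ones. Fix $A$, the values $\sigma_1>\dots>\sigma_{r-1}>0$, and factor laws that satisfy Assumption 1 and have infinite support. Assume that

$$\Sigma_E=I_p,\qquad \epsilon\to0,\qquad p\to\infty,\qquad p=O(n).$$

The matrix $L$ is unknown. Keep $B$, $q$ and $\theta$ from Section 4.3, and put

$$T=BZ,\qquad h(T)=\mathbb E[a_r^\top Z\mid T],\qquad R^2=\mathbb E\,h(T)^2 .$$

If $h=0$, all joint cumulants of one copy of $a_r^\top Z$ with copies of $a_1^\top Z$ vanish, so $a_r^\top K(a_1)=0$. Hence $R^2>0$ whenever $a_1$ is revealing.

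**Algorithm 2.** The input is a vector $f$ of polynomials on $\mathbb R^{r-1}$.

1. Choose $n_0\to\infty$ with $\epsilon^2n\ll n_0\ll n$. Let $W$ hold the leading $r-1$ eigenvectors of $\sum_{i\le n_0}X_iX_i^\top$, and complete it to an orthogonal matrix $(W,W_\perp)$. Use only the remaining observations from now on, and put $\widehat T_i=W^\top X_i$.
2. Set $\hat f(x)=f(x)-\widehat\Gamma x$, with $\widehat\Gamma$ chosen so that
$$\sum_i\big[\hat f(\widehat T_i)\widehat T_i^\top-\epsilon^2\nabla\hat f(\widehat T_i)\big]=0. \tag{6.1}$$
3. Let $F$ have rows $\hat f(\widehat T_i)^\top$. Put $H=F(F^\top F)^{-1/2}$, and return $D=\epsilon^{-1}W_\perp^\top\mathbf XH$.

To *estimate* $L_r$, let $f$ list all monomials of degree at most $d$ except those of degree one. Set $\hat\ell=W_\perp u$, where $u$ is the leading left singular vector of $D$. This uses neither the factor laws nor $A$.

To *test* $\sigma_r=0$, let $f$ be the $L^2$ projection of $h$ onto the polynomials of degree at most $d$. Reject when $\|D\|^2>q+z_\alpha\sqrt{2q}$. This test uses $h$, so it needs the factor laws, $B$ and a sign convention. For the last of these, assume that $L_j^\top L^0_j\ge1/2$ for $j<r$, where the $L_j^0$ are given orthonormal vectors, and orient $W_j$ toward $L_j^0$.

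**Theorem 5.** *In the setting of this section, suppose that $R^2>0$.*

*(a) Let $n\theta/\sqrt{2p}\to\tau\in(0,\infty)$. Every test of asymptotic level $\alpha$ has asymptotic worst-case power over $L$ at most*

$$\Phi(R^2\tau-z_\alpha).$$

*For large $d$, the test above has asymptotic level $\alpha$. Its limiting power tends to this bound as $d\to\infty$.*

*(b) Let $\sqrt p/n\ll\theta\ll\sqrt{p/n}$ and $\eta\in(0,1)$. Every estimator $\tilde\ell$ satisfies*

$$\inf_L\ \mathbb P\Big\{\cot^2\angle(\tilde\ell,L_r)\ge(1+\eta)\frac{R^2n\theta}{p}\Big\}\to0 .$$

*For large enough $d$, the estimator above satisfies*

$$\inf_L\ \mathbb P\Big\{\cot^2\angle(\hat\ell,L_r)\ge(1-\eta)\frac{R^2n\theta}{p}\Big\}\to1 .$$

The proof is in Appendix C. Part (b) covers the whole range between the detection boundary and the noise edge. The estimator learns the optimal nonlinear feature $h$ from the data at no first-order cost.

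**Remark 4 (Sparse factors).** Let the factors be Bernoulli–Gaussian, nonzero with probability $\pi$, and suppose that $a_r$ has no zero entry. The vector $T$ determines the line $Z+\mathbb Ra_r$. Almost surely, no point of this line other than $Z$ has two zero coordinates. So $T$ determines $Z$ whenever $Z$ has at least two zeros.

The remaining event has probability at most $r\pi^{r-1}$, and $a_r^\top Z$ has second moment at most $1/\pi$ given the support of $Z$. Therefore $R^2\ge1-r\pi^{r-2}$. For $r=5$ and $\pi=0.1$, the values simulated by Bing et al., this gives $R^2\ge0.995$.

## References

- Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.
- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- Bardone, L. and Goldt, S. (2024). Sliding down the stairs: how correlated latent variables accelerate learning with neural networks. *ICML*.
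- Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111. Numbering follows arXiv:1103.2221.
- Bing, X., He, X., Jin, D. and Zhang, Y. (2023). Optimal vintage factor analysis with deflation varimax. arXiv:2310.10545.
- Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. *JMLR* 7.
- Bonhomme, S. and Robin, J.-M. (2009). Consistent noisy independent component analysis. *J. Econometrics* 149.
- Conde Mendes, V., Bardone, L., Koller, C., Medina Moreira, J., Erba, V., Troiani, E. and Zdeborová, L. (2026). A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.
- Dobriban, E. (2020). Permutation methods for factor analysis and PCA. *Ann. Statist.* 48.
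- Geary, R. C. (1942). Inherent relations between random variables. *Proc. Roy. Irish Acad. A* 47.
- Goyal, N., Vempala, S. and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. *STOC*.
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *JASA* 86.
- Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* 44.
- Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. *Rev. Econ. Stat.* 92.
- Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.
- Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.
- Perry, A., Wein, A., Bandeira, A. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.
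- Rohe, K. and Zeng, M. (2023). Vintage factor analysis with varimax performs statistical inference. *JRSS B* 85.
- Steinig, J. (1971). On some rules of Laguerre's, and systems of equal sums of like powers. *Rend. Mat.* 4.

## Appendix A. Proofs of the upper bounds

### A.1 Proof of Proposition 1

Marcinkiewicz (1939) proved that if $e^Q$ is a characteristic function and $Q$ is a polynomial, then $\deg Q\le2$. Each $Z_j$ is non-Gaussian and has an entire characteristic function. It therefore has infinitely many nonzero cumulants.

For (a), choose distinct orders $m_1,\dots,m_r\ge3$ with $\kappa_{m_j}(Z_j)\ne0$. The minor of $K(b)$ on these columns is a homogeneous polynomial in $b$. The monomial $\prod_jb_j^{m_j-1}$ arises from only one term of the determinant, and its coefficient is nonzero. Hence the minor vanishes only on a null subset of the sphere.

For (b), only even orders contribute. If some $b_j=0$, then $K(b)$ has a zero row. If $|b_i|=|b_j|$, two rows agree up to sign. Otherwise, choose $r$ even orders $m_k\ge4$ with nonzero cumulants. Up to a nonzero factor, the corresponding minor is $\det(|b_j|^{m_k-1})$. This is nonzero, because by Descartes' rule a nontrivial combination of $r$ powers has at most $r-1$ positive roots. ∎

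### A.2 Proof of Theorem 1

Scale $w$ so that $\mathrm{Var}(w^\top X)=1$. Then $w^\top X$ is sub-Gaussian with constant $\gamma$. Note that $\rho>0$ forces $r\le M$, and that $\rho\le C$. In this proof, $\Lambda=LSA$ denotes the thin decomposition, with $\mathrm{rank}(\Lambda)$ singular values.

**Step 1: sampling errors.** First replace $\hat s$ by $1$. A k-statistic is linear in its first argument, so

$$\widehat C_k=\Lambda K_k+N_k.$$

Here $K_k$ and $N_k$ hold the k-statistics of $(Z,U,\dots,U)$ and $(E,U,\dots,U)$. Unbiasedness gives $\mathbb EK_k=K(\beta)$ and $\mathbb EN_k=0$.

Each k-statistic is a U-statistic of order at most $M$, whose kernel is linear in the first argument and polynomial in $U$. Its variance is at most $M/n_1$ times the second moment of the kernel. By Hölder's inequality, $\mathbb E\|K_k-K(\beta)\|_F^2\le C/n_1$. Applying the same bound to $x^\top E$ for each unit vector $x$ shows that every column of $N_k$ has covariance at most $(C\epsilon^2/n_1)I_p$. Since $N_1$ and $N_2$ are independent and centered,

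$$\mathbb E\|N_k\|_F^2\le\frac{C\epsilon^2p}{n_1},\quad 
\mathbb E\|L^\top N_k\|_F^2\le\frac{C\epsilon^2}{n_1},\quad 
\mathbb E\|N_1^\top(I-LL^\top)N_2\|_F^2\le\frac{C\epsilon^4p}{n_1^2}.$$

Restoring $\hat s$ multiplies the column of order $m$ by $\hat s^{1-m}$. Since $\mathbb E(\hat s^2-1)^2\le C/n_1$, these multipliers lie in $[1/2,2]$ with probability at least $1-C/n_1$. Absorb them into $K_k$ and $N_k$, and write $\delta=t\epsilon^2\sqrt p/n_1$. By Markov's inequality, the following hold with the probability stated in the theorem:

$$\sigma_r(K_k)\ge\frac\rho4,\quad \|N_1\|_F^2\le\frac{t\epsilon^2p}{n_1},\quad \|L^\top N_k\|^2\le\frac{t\epsilon^2}{n_1},\quad \|N_1^\top(I-LL^\top)N_2\|\le\delta .$$

**Step 2: the count.** Put $Q=\widehat C_1^\top LL^\top\widehat C_2$. The last bound gives $\|\widehat C_1^\top\widehat C_2-Q\|\le\delta$. Since $\mathrm{rank}(Q)\le\mathrm{rank}(\Lambda)$, we get $\hat r\le\mathrm{rank}(\Lambda)$.

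Now suppose that $\rho^2\sigma_j^2\ge400\delta$. The matrix $AK_k$ has a right inverse $J_k$ with $\|J_k\|\le4/\rho$. Then

$$J_1^\top QJ_2=(S+L^\top N_1J_1)^\top(S+L^\top N_2J_2),\qquad \|L^\top N_kJ_k\|\le\sigma_j/5 .$$

A unit vector $x$ supported on the first $j$ coordinates has $\|Sx\|\ge\sigma_j$. Hence

$$x^\top J_1^\top QJ_2x\ \ge\ \|Sx\|^2-\tfrac25\sigma_j\|Sx\|-\tfrac1{25}\sigma_j^2\ \ge\ \tfrac12\sigma_j^2 .$$

It follows that $\sigma_j(Q)\ge\rho^2\sigma_j^2/32>2\delta$. Weyl's inequality gives $\hat r\ge j$.

**Step 3: the span.** The Eckart–Young theorem gives $\|(I-\widehat P_r)\widehat C_1\|_F\le\|N_1\|_F$. Therefore $\|(I-\widehat P_r)\Lambda K_1\|_F\le2\|N_1\|_F$. Multiplying by a right inverse of $K_1$, of norm at most $4/\rho$, finishes the proof. ∎

### A.3 Proof of Theorem 2

A signed permutation of the factors preserves their law, so we may assume $\beta\in\mathcal W$. Put

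$$\phi(b)=b^\top K(b)=\Big(\kappa_m(Z_1)\sum_jb_j^m\Big)_{3\le m\le M}.$$

Step 1 of A.2 gives

$$\|\widehat C_1-\Lambda K(\beta)\|_F=O_{\mathbb P}\big(n^{-1/2}+\epsilon\sqrt{p/n}\big). \tag{A.1}$$

The vector $\hat s^{-1}w^\top\widehat C_1$ consists of the k-statistics of $U$. By the same variance bound, it equals $\phi(\beta)+O_{\mathbb P}(n^{-1/2})$. The definition of $\hat\beta$ then gives $\phi(\hat\beta)-\phi(\beta)=O_{\mathbb P}(n^{-1/2})$.

The map $\phi$ is injective on $\mathcal W$. This is a classical fact (Steinig, 1971), and we recall the argument. Suppose that $\phi(b)=\phi(b')$, and let

$$g(x)=\#\{j:b_j>x\}-\#\{j:b_j'>x\}.$$

At least $r$ of the cumulants in $\phi$ are nonzero, so $g$ is orthogonal on $(0,1)$ to $r$ different powers $x^{m-1}$. On the real line, $g$ starts and ends at zero and has at most $2r$ unit jumps. It therefore changes sign $k\le r-1$ times.

Some nontrivial combination of $k+1$ of the powers vanishes at the $k$ points of sign change. By Descartes' rule these roots are simple, and there are no other positive roots. The product of this combination with $g$ has constant sign and zero integral. Thus $g=0$ and $b=b'$.

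Since $\mathcal W$ is compact, $\hat\beta-\beta\to0$ in probability. The Jacobian of $\phi$ is $K^\top$ with rescaled rows, so it has rank $r$ at the limit of $\beta$. Hence $\hat\beta-\beta=O_{\mathbb P}(n^{-1/2})$ and $K(\beta)K(\hat\beta)^+=I_r+O_{\mathbb P}(n^{-1/2})$. Together with (A.1), this proves the claim. ∎

### A.4 Proof of Theorem 4

Here $\mathbf X=\Lambda\mathbf Z+\mathbf E$ denotes the data in $I_0$. The matrix $O=(\mathbf Z\mathbf Z^\top)^{-1/2}\mathbf Z$ has orthonormal rows, and $\|\mathbf Z/\sqrt{n_0}-O\|=o_{\mathbb P}(1)$.

**Case (a).** We have $\|\Lambda^\top\mathbf E\|=O_{\mathbb P}(\epsilon\sqrt{n_0})$. Bernstein's inequality on a net of the sphere gives

$$\|\mathbf E^\top\mathbf E-\epsilon^2\mathrm{tr}(\Sigma_E)I\|=O_{\mathbb P}\big(\epsilon^2(\sqrt{pn_0}+n_0)\big)=o_{\mathbb P}(n_0).$$

Consequently, in operator norm,

$$n_0^{-1}\big(\mathbf X^\top\mathbf X-\epsilon^2\mathrm{tr}(\Sigma_E)I\big)=O^\top\Lambda^\top\Lambda O+o_{\mathbb P}(1).$$

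By the Davis–Kahan theorem, the leading right singular vector of $\mathbf X$ is $x=\pm O^\top a_1+o_{\mathbb P}(1)$. Since $\beta$ does not depend on the length of $w$, take $w=\mathbf Xx/\sqrt{n_0}$. Then $\Lambda^\top w=\pm a_1+o_{\mathbb P}(1)$. For a fresh noise vector $E$,

$$\mathrm{Var}(w^\top E\mid w)\le\epsilon^2\|w\|^2\le\epsilon^2\big(1+\epsilon^2p/n_0+o_{\mathbb P}(1)\big)=o_{\mathbb P}(1).$$

This proves (a).

**Case (b).** We use Theorems 2.8 and 2.9 and Section 3.1 of Benaych-Georges and Nadakuditi (2012), which state the following. Let $G$ be a $p\times n_0$ standard Gaussian matrix, with $p/n_0\to y>0$. Add to $G/\sqrt{n_0}$ an independent matrix of fixed rank, with fixed nonzero singular values $\vartheta_1>\vartheta_2\ge\cdots$ and left singular vectors $L_j$. If $\vartheta_1^4>y$, the two largest singular values of the sum have distinct limits. Its leading unit left singular vector $w$ satisfies

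$$(w^\top L_1)^2\to\frac{\vartheta_1^4-y}{\vartheta_1^4+y\vartheta_1^2},\qquad w^\top L_j\to0\quad(j\ge2).$$

Pass to a subsequence along which $S\to S_*$. Then

$$\frac{\mathbf X}{\epsilon\sqrt{n_0}}=\epsilon^{-1}LS_*AO+\frac{G}{\sqrt{n_0}}+o_{\mathbb P}(1).$$

Because of the singular value gap, the last term changes $w$ by $o_{\mathbb P}(1)$. With $\vartheta_1=1/\epsilon$, we obtain

$$\Lambda^\top w=\pm\omega a_1+o_{\mathbb P}(1),\qquad \omega^2=\frac{1-y\epsilon^4}{1+y\epsilon^2}.$$

For $y=0$, the same conclusion follows from consistency of the sample covariance. Finally, $\lambda^2=\omega^2/(\omega^2+\epsilon^2)$, which is the stated value. ∎

## Appendix B. Proof of Theorem 3

Let $\mathbf X^{(1)}$ be the first $r-1$ rows of $\mathbf X$. The other rows, divided by $\epsilon$, form

$$Y=\sqrt\theta\,\ell v^\top+G,\qquad v_i=a_r^\top Z_i, \tag{B.1}$$

where $G$ is standard Gaussian. Draw $\ell$ uniformly from the sphere. For an independent copy $\ell'$, we have $\mathbb Ee^{x\ell^\top\ell'}\le e^{x^2/(2q)}$.

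**A general bound.** Let $\mathcal F$ be a $\sigma$-field that determines $\mathbf X^{(1)}$, with $(\mathcal F,v)$ independent of $(\ell,G)$. Suppose that two conditionally independent copies of $v$ satisfy

$$\mathbb E\big[e^{xv^\top v'}\mid\mathcal F\big]\le e^{\mu x+\nu x^2/2}\qquad\text{for all }x\in\mathbb R. \tag{B.2}$$

Condition on $\mathcal F$. Let $P_\ell$ be the law of $Y$ given $\ell$, let $\bar P$ be its average over $\ell$, and let $P_0$ be the law of $G$. Then

$$\int\frac{dP_\ell\,dP_{\ell'}}{dP_0}=\mathbb E\big[\exp(\theta\,\ell^\top\ell'\;v^\top v')\mid\mathcal F\big]. \tag{B.3}$$

Apply (B.2), average over $\ell$ and $\ell'$, and use the Cauchy–Schwarz inequality. When $2\theta^2\nu<q$, this gives

$$1+\chi^2(\bar P,P_0)\le e^{\theta^2\mu^2/q}\,(1-2\theta^2\nu/q)^{-1/4}.$$

So every test fails if $\theta^2(\mu^2+\nu)/q$ is small enough with probability at least $1-\eta/2$.

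For projections, view $\ell$ as a vector in $\mathbb R^p$. Under $P_0$, the projection $\widehat P$ is independent of $\ell$, and $\mathbb E[\|\widehat P\ell\|^2\mid\widehat P]\le1/8$. By concentration on the sphere, the event $\|\widehat P\ell\|^2>1/2$ has probability at most $2e^{-c_0q}$, for an absolute constant $c_0>0$. By the Cauchy–Schwarz inequality and (B.3) with $\ell'=\ell$, its probability under the true joint law is at most

$$\big(2\exp\{-c_0q+\theta\mu+\theta^2\nu/2\}\big)^{1/2}.$$

Since $\Lambda a_r=\sigma_r\ell$, every projection fails if $q$ is large and $(\theta\mu+\theta^2\nu)/q$ is small enough with probability at least $1-\eta/2$.

It remains to find $\mu$ and $\nu$ in each case. The $O_{\mathbb P}$ bounds below depend only on $\gamma$ and $r$.

**Case (a).** Let $\mathcal F$ be generated by $\mathbf Z$ and $\mathbf X^{(1)}$. Then (B.2) holds with $\mu=\|v\|^2=O_{\mathbb P}(n)$ and $\nu=0$.

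**Case (b).** Keep the same $\mathcal F$. Let $\Pi$ project onto the row space of $\mathbf X^{(1)}$. Let $O$ be Haar distributed among the $n\times n$ orthogonal matrices that fix this space pointwise.

Replacing $\mathbf X$ by $\mathbf XO$ leaves $\mathbf X\mathbf X^\top$ and $\mathbf X^{(1)}$ unchanged. It also preserves the form (B.1), with $v$ replaced by $\Pi v+\|v-\Pi v\|u$. Here $u$ is uniform on the unit sphere of $\ker\Pi$. So (B.2) holds for the new data with

$$\mu=\|\Pi v\|^2,\qquad \nu=\frac{\|v\|^4}{n-r+1}=O_{\mathbb P}(n).$$

To bound $\mu$, whiten the columns of $\mathbf X^{(1)}$ by their population covariance, and call the results $\xi_i$. They are isotropic and sub-Gaussian with constant $\gamma$. They are uncorrelated with $v_i$, because $Ba_r=0$. Hence

$$\mu\le\frac{\|\sum_iv_i\xi_i\|^2}{\lambda_{\min}(\sum_i\xi_i\xi_i^\top)}=O_{\mathbb P}(1).$$

**Case (c).** Let $\mathcal F$ be generated by $\mathbf X^{(1)}$, $B\mathbf Z$ and $|v_1|,\dots,|v_n|$. The reflection fixes $BZ_i$ and negates $v_i$. So the signs of the $v_i$ are conditionally independent and uniform. Then (B.2) holds with $\mu=0$ and $\nu=\sum_iv_i^4=O_{\mathbb P}(n)$.

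In each case, the stated bound on $\theta$ makes the required quantities small once $c$ is small. ∎

## Appendix C. Proof of Theorem 5

In both parts, $\theta\to0$, $n\theta\to\infty$ and $n\theta^2\ll p$.

### C.1 Lower bounds

After a change of coordinates, we may restrict to the family (4.1), with $\ell$ uniform on the sphere. Reveal $T_1,\dots,T_n$ to the statistician. The remaining information is then in the matrix $Y$ of (B.1). Put $\bar v_i=h(T_i)$, and let $v'$ be a copy of $v$ that is conditionally independent given the $T_i$. We compare $Y$ with

$$\bar Y=\sqrt\theta\,\ell\bar v^\top+G.$$

Given the $T_i$, a sufficient statistic for $\bar Y$ is

$$\zeta=\bar Y\bar v/\|\bar v\|\sim\mathcal N_q(s\ell,I),\qquad s^2=\theta\|\bar v\|^2=R^2n\theta\,(1+o_{\mathbb P}(1)).$$

**Testing.** Let $\mathcal L_x$ be the likelihood ratio of $\sqrt\theta\,\ell x^\top+G$ against $G$, averaged over $\ell$. The true likelihood ratio $\mathcal L$ is the average of $\mathcal L_v$ over the conditional law of $v$. Under the null,

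$$\mathbb E_0[\mathcal L_x\mathcal L_{x'}]=\psi(x^\top x'/n),\qquad \psi(u)=\mathbb E\exp(n\theta u\,\ell^\top\ell').$$

The variable $\sqrt q\,\ell^\top\ell'$ is sub-Gaussian and asymptotically standard normal. Therefore $\psi(u)\to e^{\tau^2u^2}$ uniformly on $[-2,2]$.

Replace $\mathcal L_x$ by zero whenever $\|x\|^2>2n$. This changes $\mathcal L$ and $\mathcal L_{\bar v}$ by $o(1)$ in $L^1$. By the law of large numbers, $v^\top v'/n$, $v^\top\bar v/n$ and $\|\bar v\|^2/n$ all tend to $R^2$. For the truncated ratios, bounded convergence gives

$$\mathbb E_0(\mathcal L-\mathcal L_{\bar v})^2\to(1-2+1)\,e^{\tau^2R^4}=0 .$$

So we may replace $Y$ by $\bar Y$ at a cost of $o(1)$ in total variation.

The ratio $\mathcal L_{\bar v}$ increases with $\|\zeta\|^2$, which is noncentral $\chi^2_q$ with parameter $s^2$. Also, $s^2/\sqrt{2q}\to R^2\tau$. By the Neyman–Pearson lemma, the best conditional power at conditional level $\alpha'$ tends to $\Phi(R^2\tau-z_{\alpha'})$, uniformly in $\alpha'$. This function of $\alpha'$ is concave and increasing. Jensen's inequality therefore gives the bound in (a).

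**Estimation.** Let $P$ and $Q$ be the joint laws of $(\ell,(T_i),Y)$ and $(\ell,(T_i),\bar Y)$. Put $e=v_1-\bar v_1$ and $e'=v_1'-\bar v_1$. These variables are sub-Gaussian, and $\mathbb E[ee']=0$. Bounding the conditional divergence of each column by its $\chi^2$ divergence gives

$$\mathrm{KL}(P\|Q)\le n\,\mathbb E\big[\exp(\theta ee')-1\big]\le Cn\theta^2 .$$

We may assume that $\tilde\ell\in\mathbb R^q$, since projecting onto $\mathbb R^q$ cannot increase the acute angle with $\ell$. Consider the event

$$\mathcal A=\Big\{\cot^2\angle(\tilde\ell,\ell)\ge(1+\eta)\frac{R^2n\theta}p,\quad \Big|\frac{s^2}{R^2n\theta}-1\Big|\le\frac\eta4\Big\}.$$

Under $Q$, the posterior density of $\ell$, symmetrized under $\ell\mapsto-\ell$, is proportional to $\cosh(s\,\ell^\top\zeta)$. Among double caps of a given angle, the one around $\pm\zeta$ is a superlevel set of this density, so it has the largest mass. Thus $Q(\mathcal A)$ is largest for $\tilde\ell=\zeta$.

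For that choice, $\cot^2\angle(\zeta,\ell)$ has the law of $(s+g)^2/\chi^2_{q-1}$, with $g$ standard normal. On $\mathcal A$, this ratio is at least $(1+\eta/2)s^2/p$. Gaussian and chi-square tail bounds give, for large $n$,

$$Q(\mathcal A)\le4\exp\{-c\min(n\theta,p)\}.$$

The data processing inequality now yields

$$P(\mathcal A)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(\mathcal A))}\le\frac{Cn\theta^2+\log2}{c\min(n\theta,p)-\log4}\to0 .$$

The second condition in $\mathcal A$ holds with probability tending to one. This proves the first claim in (b).

### C.2 Upper bounds

By rotational invariance, the bounds below are uniform in $L$. Write $L=(V,\ell)$, so that

$$X_i=VT_i+\epsilon\xi_i,\qquad \xi_i=\sqrt\theta\,\ell v_i+g_i,\qquad g_i\sim\mathcal N_p(0,I).$$

**Step 1: the strong directions.** The vectors $T_i$ and $\xi_i$ are uncorrelated. Hence the sample covariance of the first $n_0$ observations differs from $V(n_0^{-1}\sum_iT_iT_i^\top)V^\top+\epsilon^2I$ by a matrix of norm

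$$O_{\mathbb P}\Big(\epsilon\sqrt{p/n_0}+\epsilon^2\big(\theta+\sqrt{p/n_0}+p/n_0\big)\Big)=O_{\mathbb P}\big(\epsilon\sqrt{p/n_0}\big).$$

The Davis–Kahan theorem gives

$$\Delta:=\|WW^\top-VV^\top\|=o_{\mathbb P}\big(\sqrt{p/n}\big).$$

Since the strong singular values are distinct, $W^\top V\to I$ in probability after a choice of signs. The test makes this choice correctly with probability tending to one. The estimator does not depend on it. In what follows we condition on $W$.

**Step 2: the features.** All moments of $\widehat T_i-T_i$ tend to zero. So $\widehat\Gamma$ converges to the coefficient $\Gamma$ of the linear regression of $f(T)$ on $T$. Likewise, $F^\top F/n$ converges to the second moment matrix of $f(T)-\Gamma T$. This limit is nonsingular for large $d$. Indeed, $B$ has full row rank and each factor has infinite support, so no nonzero polynomial vanishes almost surely at $T$.

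Put $x=H^\top v/\sqrt n$. Since $a_r^\top Z$ is uncorrelated with $T$, both choices of $f$ give $\|x\|^2\to R_d^2$. Here $R_d$ is the $L^2$ norm of the projection of $h$ onto the polynomials of degree at most $d$. Polynomials are dense in $L^2$ of a sub-Gaussian law, so $R_d^2\uparrow R^2$.

**Step 3: the strong signal cancels.** Since $W^\top\Lambda Z_i=\widehat T_i-\epsilon W^\top g_i$, equation (6.1) gives

$$\sum_i\hat f(\widehat T_i)(W^\top\Lambda Z_i)^\top=-\epsilon\sum_i\big[\hat f(\widehat T_i)\,g_i^\top W-\epsilon\nabla\hat f(\widehat T_i)\big].$$

If $\hat f$ is replaced by a fixed polynomial, the summands on the right have mean zero by Stein's identity, and they have bounded variance. Apply this to $f$ and to the identity map, and use $\widehat\Gamma=O_{\mathbb P}(1)$. The right side is then $O_{\mathbb P}(\epsilon\sqrt n)$. Hence

$$\epsilon^{-1}W^\top\Lambda\mathbf ZH=O_{\mathbb P}(1).$$

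Let $J=W_\perp^\top V(W^\top V)^{-1}$, so that $\|J\|=O_{\mathbb P}(\Delta)$. Since $(W_\perp^\top-JW^\top)V=0$,

$$W_\perp^\top\Lambda\mathbf Z=JW^\top\Lambda\mathbf Z+\epsilon\sqrt\theta\,\ell_*v^\top,\qquad \ell_*:=(W_\perp^\top-JW^\top)\ell .$$

It follows that

$$D=\sqrt{n\theta}\,\ell_*x^\top+\widetilde G+o_{\mathbb P}(1),\qquad \|W_\perp\ell_*-\ell\|=O_{\mathbb P}(\Delta), \tag{C.1}$$

where $\widetilde G=W_\perp^\top(g_i)_iH$. The matrix $H$ has orthonormal columns and depends only on the $Z_i$ and $W^\top g_i$. Therefore $\widetilde G$ is standard Gaussian and independent of the other terms in (C.1).

**Step 4: the test.** Here $D$ has one column. By (C.1), $\|D\|^2$ is conditionally noncentral $\chi^2_q$. Its parameter is $o_{\mathbb P}(1)$ under the null and $R_d^2n\theta(1+o_{\mathbb P}(1))$ under the alternative. The level therefore tends to $\alpha$, and the power tends to $\Phi(R_d^2\tau-z_\alpha)$. This completes (a).

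**Step 5: the estimator.** The number of columns of $D$ is fixed, and $n\theta\gg\sqrt p$. So (C.1) gives

$$D^\top D=qI+n\theta\,xx^\top+o_{\mathbb P}(n\theta).$$

The leading right singular vector of $D$ is thus $\hat x=\pm x/\|x\|+o_{\mathbb P}(1)$, and $\hat\ell$ is proportional to $W_\perp D\hat x$. By (C.1), the component of this vector along $\ell$ has length $R_d\sqrt{n\theta}\,(1+o_{\mathbb P}(1))$. The orthogonal component has length at most

$$\|\widetilde G\|+O_{\mathbb P}\big(\sqrt{n\theta}\,\Delta\big)+o_{\mathbb P}(1)=\sqrt p\,(1+o_{\mathbb P}(1)).$$

Hence $\cot^2\angle(\hat\ell,\ell)\ge(1-o_{\mathbb P}(1))R_d^2n\theta/p$. Choosing $d$ with $R_d^2>(1-\eta)R^2$ completes (b). ∎
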